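# Dirichlet Routing on Multihop Wireless Networks: The Throughput Price of Link Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dirichlet routing protocol of Banirazi, Jonckheere and Krishnamachari divides each queue differential by a link cost before scheduling. It was stated to be throughput-optimal for all costs. We show that it is not, and ask what fraction of capacity it keeps rate stable in the worst case over i.i.d. channels and arrivals. Links are two-way, with fixed symmetric costs. Suppose the network is 2-connected, all classes share the same costs, and interference does not depend on link direction, as in the K-hop models. Then the fraction is exactly the smallest cost ratio between two interfering links. On any connected network with at least two classes, we determine the costs that lose nothing under every interference model: the weighted edge Laplacian of each class must have a positive semidefinite symmetric part. Such costs can change only across cut vertices, and we give an exact formula for the spread that is always tolerated there.

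## 1. INTRODUCTION

Consider a slotted multihop network whose links fade and interfere, and in which a link $ij$ has a cost factor $\rho_{ij}^d\ge1$ for packets bound for node $d$. Back-Pressure (BP) schedules links by the queue differentials $q_i^d-q_j^d$. The Dirichlet protocol of [1] follows Ohm's law instead, and schedules by the currents $(q_i^d-q_j^d)/\rho_{ij}^d$. A penalty subtracted from a differential becomes negligible as queues grow, but a divisor keeps its effect at every scale. For a given graph, interference model and set of costs, we therefore seek

$$\eta:=\max\{\theta\in[0,1]:\ \text{every load below }\theta\text{ is rate stable, for every channel law}\}.\tag{1}$$

Theorem 4 of [1] implies that $\eta=1$ always. We find three ways in which this fails.

- **Parallel routes:** A cheap slow link keeps winning the channel from an expensive fast one.
- **Dead ends:** A node fills a cheap part of the network that leads nowhere. On four nodes with constant capacities, this can stop all deliveries at 40% load.
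- **Lock-in:** Using a schedule increases its advantage over a rival schedule, so it is kept until it wastes capacity.

**Related Work.** BP is throughput-optimal [3], and remains so with additive penalties [4]. A schedule that attains a fixed fraction of the BP weight supports that fraction of capacity [5]. Applied directly, this bounds $\eta$ below by the ratio of the smallest to the largest cost in the whole network.

Heat-Diffusion [2] is the uniclass form of the protocol. Its stability argument absorbs the link weights into a node matrix, which is taken to be "pseudo positive definite" for all costs. We use that idea, and identify when such a matrix exists and has this property.

Cone schedules [6, 7] admit symmetric positive definite weight matrices with nonpositive off-diagonal entries, and [8, 9] admit gradients of more general potentials. The conditions of [10] for non-gradient fields require nonnegative weights that become negligible on short queues. The weights that arise here satisfy none of these conditions in general. Subcritical instability is known for priority rules [11] and for MaxWeight without back-pressure [12].

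Our Lyapunov function in Sec. 5 is a queueing analog of the one for best-response dynamics in stable games [13], and of the Lur'e–Popov functions of control theory. The passage from fluid limits to mean backlogs follows [14].

**Contribution.** First, we show that only cost ratios between competing transmissions enter the throughput guarantee. The bound is exact on 2-connected graphs with class-independent costs, under every direction-independent interference model (Th. 1 and Cor. 1).

Second, for two or more classes, we characterize the costs that are throughput-optimal under all interference models (Th. 4).

Third, we describe these costs through the block structure of the graph, and compute the spread tolerated between blocks (Ths. 2 and 3).

**Notation.** We write $|x|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean and spectral norms, and $x^+=\max\{x,0\}$. Positive constants $c,C$ may change between lines.

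**Note.** The proofs of the theorems are in the Appendix.

## 2. PRELIMINARIES

### 2.1 Network and Interference

The network is a connected simple graph $(\mathcal V,\mathcal E)$, and each edge carries two opposite links. Classes are named by their destinations $d\in\mathcal K\subseteq\mathcal V$. The costs $\rho_{ij}^d=\rho_{ji}^d\ge1$ do not vary in time. A *block* is a bridge or a maximal 2-connected subgraph. Two distinct edges share a block exactly when they lie on a common cycle.

An *interference model* is a symmetric conflict relation on links in which, as in [1], links with the same transmitter conflict. We write $\ell\simeq\ell'$ if the links are equal or in conflict. The model is *reciprocal* if a conflict between links of different edges persists when either link is reversed. All K-hop models are reciprocal.

### 2.2 State Model

The integer capacity vectors $\mu(n)$ are i.i.d. with finitely many values. The links of positive mean capacity must form a strongly connected graph on $\mathcal V$. Any such distribution is a *channel law*. The integer arrival vectors $a(n)$ are i.i.d., independent of the capacities, with mean $a$ and finite variance.

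Let $F(\mu)$ be the set of nonnegative integer arrays $f=(f_\ell^d)$ that satisfy $\sum_d f_\ell^d\le\mu_\ell$ and use no two conflicting links. Let $\operatorname{div}f$ list the net outflow of each class $d$ from each node other than $d$. The backlogs obey

$$q(n+1)=q(n)+a(n)-\operatorname{div}f(n),\qquad f(n)\in F(\mu(n)).$$

For every node array, the omitted entry of class $d$ at node $d$ is read as zero.

### 2.3 Stability and Throughput

Put

$$Z=\sum_\mu \mathbb P(\mu)\operatorname{conv}\{\operatorname{div}f:f\in F(\mu)\}.$$

The capacity region $\Lambda$ is the nonnegative part of $Z$. The *load* is the least $\theta\ge0$ with $a\in\theta\Lambda$.

The network is *rate stable* if $q(n)/n\to0$ almost surely from every initial state. It is *strongly stable* if the time average of $\mathbb E|q(n)|$ stays bounded, which is the notion used in [1]. With bounded capacities, strong stability implies rate stability [4]. We call the protocol *throughput-optimal* if $\eta=1$.

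In all our counterexamples the arrivals are bounded, and $\mathbb E|q(n)|$ grows linearly from the empty state. This rules out both kinds of stability.

### 2.4 The Dirichlet Protocol

Define the currents $y_{ij}^d(q)=(q_i^d-q_j^d)/\rho_{ij}^d$. With whole packets, the weighing, scheduling and forwarding steps of [1, Sec. 4] together choose $f(n)\in F(\mu(n))$ to maximize

$$D(f)=2\,y\cdot f-\|f\|^2,\qquad y=y(q(n)).\tag{2}$$

Ties may be broken using the past, the current capacities and independent coins.

Removing one packet from a maximizer cannot increase $D$, so each positive entry satisfies $f_{ij}^d\le y_{ij}^d+\frac12$. Thus only positive currents are used, and the side constraint $f_{ij}^d\le(q_i^d-q_j^d)^+$ of [1] holds automatically. Since capacities are bounded,

$$y\cdot f(n)\ge y\cdot g-C\qquad\text{for all }g\in F(\mu(n)).\tag{3}$$

## 3. THROUGHPUT UNDER A GIVEN INTERFERENCE MODEL

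A maximum-weight schedule is a global object, so one might expect small cost ratios to multiply along chains of conflicts. The next theorem shows that they do not. Define

$$\kappa=\inf_{\alpha\in(0,\infty)^{\mathcal K}}\ \max_{\ell\simeq\ell',\ d,d'\in\mathcal K}\frac{\alpha_d\,\rho_\ell^d}{\alpha_{d'}\,\rho_{\ell'}^{d'}}.\tag{4}$$

The factors $\alpha_d$ discount any rescaling of all the costs of one class. Let $\kappa_0$ be the largest ratio $\rho_\ell^d/\rho_{\ell'}^d$ over classes $d$ and links $\ell\simeq\ell'$ of a common block. Then $1\le\kappa_0\le\kappa$.

**Theorem 1.** *Under any interference model, the Dirichlet protocol is strongly stable at every load below $1/\kappa$. If the model is reciprocal, then*

$$1/\kappa\le\eta\le1/\kappa_0 .$$

**Corollary 1.** *Let the graph be 2-connected.*

*(i) Suppose that the model is reciprocal and all classes have the same costs, or else that all links conflict. Then*

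$$\eta=\min_{d}\ \min_{\ell\simeq\ell'}\ \rho_\ell^d/\rho_{\ell'}^d .$$

*(ii) Under any interference model, the protocol is throughput-optimal if and only if each class has the same cost on all edges.*

For example, take shared costs that differ by a factor of at most 1.05 between interfering links. They keep over 95% of capacity, however much they vary across the network.

Heat-Diffusion with parameter $\beta=0$ is the rule (2) with cost 1 on the edges at the destination and cost 2 elsewhere [2]. With whole packets, it has $\eta=1/2$ on every 2-connected graph, under every interference model (Appendix B).

## 4. DISSIPATIVE COSTS

Cut vertices leave room for unequal costs that lose no throughput. We first describe these costs on the electrical network of a single class $d$, and drop the superscript.

### 4.1 Prelude: Currents Under Heat Flow

Orient the edges arbitrarily, and let $B$ be the incidence matrix without the row of $d$. It has full row rank. Put $\sigma_e=1/\rho_e$ and $\Sigma=\operatorname{diag}(\sigma)$.

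Under the heat equation $\dot q=-B\Sigma B^\top q$, the currents $u=\Sigma B^\top q$ are driven by the weighted edge Laplacian:

$$\dot u=-\Sigma B^\top Bu.$$

Hence $\|u\|^2$ changes at rate $-2Q(u)$, where

$$Q(u)=u^\top\Sigma B^\top Bu=(Bu)\cdot(B\Sigma u).\tag{5}$$

We call the class *dissipative* if $Q(u)\ge0$ for all $u\in\mathbb R^{\mathcal E}$. It is *strictly dissipative* if also $Q(u)>0$ whenever $Bu\ne0$.

### 4.2 Block Structure

**Theorem 2.** *The costs of a dissipative class are constant on each block. For any costs that are constant on each block, there is a unique matrix $P$ with $\Sigma B^\top=B^\top P$, and*

$$Q(u)=z\cdot Pz,\qquad z=Bu.$$

For such costs the currents are the differentials of the node potentials $Pq$. The matrix $P$ is triangular in a suitable order of the nodes. If the cost changes across a cut vertex other than $d$, then $P$ is not symmetric, and $Pq$ is not a gradient field.

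### 4.3 Tolerated Spread

For $i,j\ne d$, put $M_{ii}=1$. For $j\ne i$, put $M_{ij}=2$ if every path from $i$ to $d$ passes through $j$, and $M_{ij}=0$ otherwise.

**Theorem 3.** *Let $t=\|M\|$ and $k\ge1$. All costs that are constant on blocks and satisfy $\max\rho/\min\rho\le k$ are dissipative if and only if*

$$k\le k^*:=\Big(\frac{t+1}{t-1}\Big)^2,$$

*where $k^*=\infty$ if $t=1$. If $k<k^*$, they are all strictly dissipative.*

Suppose there is just one cut vertex other than $d$, and it separates $m$ nodes from $d$. Then $M$ is orthogonally similar to the direct sum of $\begin{pmatrix}1&0\\2\sqrt m&1\end{pmatrix}$ and an identity matrix. So $t=\sqrt m+\sqrt{m+1}$, and

$$k^*=\frac{\sqrt{m+1}+1}{\sqrt{m+1}-1}.\tag{6}$$

## 5. ANALYSIS OF THROUGHPUT OPTIMALITY

The form $Q$ also governs the packet network. Take as a Lyapunov function the mean weight of the best schedule, minus the potential brought in by arrivals. For costs constant on blocks, its derivative along a fluid limit is $-\sum_d\dot q^d\cdot P^d\dot q^d$.

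In the other direction, suppose two rival schedules differ by a flow $u$ with $Q(u)<0$. Then overusing either one increases its advantage, which is lock-in.

**Theorem 4.** *(i) If every class is dissipative, the protocol is throughput-optimal under every interference model. If every class is strictly dissipative, it is strongly stable at every load below 1.*

*(ii) Suppose that there are at least two classes, or that the only destination has at least two neighbors. If some class is not dissipative, then $\eta<1$ for some interference model.*

For a multiclass network, throughput optimality under all models is therefore decided by one semidefiniteness test per class.

## 6. EXAMPLES

**Dead end.** Join a source $s$ to the destination by an edge of cost $k>1$, and to $m$ leaves by edges of cost 1. Fix an integer $1\le b<m$ and put $\gamma=1-b/m$. The leaf edges have constant capacity $b$, and the edge to the destination has capacity $\lfloor kb\gamma\rfloor\ge1$. The network starts empty, and $b+1$ packets arrive at $s$ in every slot.

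We claim that in every slot $n\ge1$ the source sends $b$ packets to a leaf. If this held in all earlier slots, then $q_s(n)=b+n$, no leaf holds more than $s$, and some leaf holds at most $bn/m$. The link to a least loaded leaf therefore has weight at least $b^2+2b\gamma n$, attained by sending $b$ packets. Sending $x\le kb\gamma$ packets to the destination has weight

$$2x(b+n)/k-x^2\le b^2/k^2+2b\gamma n,$$

which is smaller. This proves the claim, so no packet is ever delivered, under any interference model.

For $k=10$, $m=2$ and $b=1$, the load is $2/5$. No rounding, fading or randomness is involved, so the example contradicts Th. 4 of [1] and Th. 2 of [2] as stated. For $b=\lfloor\sqrt m\rfloor$, the load is $(1+O(m^{-1/2}))/k$. The guarantee $1/\kappa$ is thus asymptotically sharp even on trees.

**Lock-in.** Keep $m=2$, but give the leaf edges costs 15 and 1, and the remaining edge cost 1. Let one schedule send four packets from the first leaf to $s$, and let its rival send one packet from the second leaf. Their difference $u$ has

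$$Q(u)=\tfrac{16}{15}+1+3\big(\tfrac4{15}-1\big)=-\tfrac2{15}.$$

Lemma 2 in the Appendix then gives $\eta<1$ under 1-hop interference. It is applied with potential drops 1, 4 and 1 on the three links toward the destination.

By contrast, (6) shows that all costs of spread at most $2+\sqrt3$ are throughput-optimal on this graph.

## 7. CONCLUSION

On a 2-connected network with shared costs and reciprocal interference, the worst-case throughput of Dirichlet routing is set exactly by its most unequal pair of interfering links. Across cut vertices, unequal costs can be harmless. The edge Laplacian decides when this is so under all interference models.

Three questions remain. We have not determined $\eta$ in general when $\kappa_0<\kappa$. The converse in Th. 4 omits a single class whose destination is a leaf. For costs that are dissipative but not strictly so, Th. 4 gives only rate stability.

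## APPENDIX

For a node array $p$, call $p_i^d-p_j^d$ its *drop* on link $ij$ in class $d$. Then $p\cdot\operatorname{div}f=\sum f_{ij}^d(p_i^d-p_j^d)$. The support function of $Z$ is

$$H(p)=\mathbb E\max_{f\in F(\mu)}p\cdot\operatorname{div}f.$$

Suppose $p$ depends linearly on $q$ and has a positive drop wherever $q$ does. At load $\theta$ we then have

$$p\cdot a\le\theta H(p),\qquad H(p)\ge c|q|\quad(q\ge0).\tag{7}$$

The first inequality holds because $a\in\theta Z$. For the second, follow links of positive mean capacity from a nonempty queue to its destination. One of them has a positive drop, so $H(p)>0$. Compactness and homogeneity give the constant $c$.

### A. Lower Bound in Theorem 1

Let the load be $\theta<1/\kappa$. Choose $\alpha$ for which the maximum $k$ in (4) satisfies $k\theta<1$. Put $r_\ell^d=\alpha_d\rho_\ell^d$ and $p^d=\alpha_dq^d$, so that the drops of $p$ are $r_\ell^dy_\ell^d$.

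In a given slot, let $f$ be the protocol's choice, and let $g\in F(\mu)$ maximize $p\cdot\operatorname{div}g$. We may assume that $g$ uses only positive currents. For $\tau\ge0$, define two restrictions:

- $g_\tau$ keeps the entries of $g$ with $r_\ell^d>\tau$.
- $f_\tau$ keeps the entries of $f$ on links that equal, or conflict with, a link used by $g_\tau$.

Then $f-f_\tau+g_\tau\in F(\mu)$, so (3) gives $y\cdot g_\tau\le y\cdot f_\tau+C$. By the definition of $k$, every nonzero entry of $f_\tau$ has $kr_\ell^d>\tau$. Since all products $y_\ell^df_\ell^d$ are nonnegative,

$$\sum_{r_\ell^d>\tau}y_\ell^dg_\ell^d\le\sum_{kr_\ell^d>\tau}y_\ell^df_\ell^d+C.$$

Integrating over $0\le\tau\le\max r$ yields

$$p\cdot\operatorname{div}g\le k\,p\cdot\operatorname{div}f+C.$$

By (7), the conditional drift of $\frac12\sum_d\alpha_d\|q^d\|^2$ is therefore at most

$$C+p\cdot a-H(p)/k\le C-(1/k-\theta)H(p)\le C-c|q|.$$

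Summing over slots proves strong stability. ∎

### B. Upper Bound in Theorem 1, and Corollary 1

**Lemma 1.** *Let $d$ be a class, and let $S\subseteq\mathcal V\setminus\{d\}$ and its complement both induce connected subgraphs. Let $\ell,\ell'$ be conflicting links leaving $S$, with $k=\rho_{\ell'}^d/\rho_\ell^d>1$. Then $\eta\le1/k$.*

*Proof.* Fix $\theta\in(1/k,1)$. The network starts empty and only class $d$ has arrivals, so we drop the superscript. Choose spanning trees of $S$ and of its complement. Let $J$ be the set of their links in both directions. It is nonempty, since the graph has at least three nodes.

For a large integer $m$, put $\varepsilon=m^{-2}$. Use the following channel law, in which all unlisted capacities are zero.

- With probability $\varepsilon$, $\mu_\ell=m$ and $\mu_{\ell'}=\lfloor km\rfloor$.
- With probability $\varepsilon$, the reverse of $\ell$ has capacity 1.
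- Otherwise, one uniformly chosen link of $J$ has capacity 1.

A packet arrives at the tail of $\ell'$ with probability $\theta\varepsilon\lfloor km\rfloor$. Routing over $\ell'$ and then along the tree shows that the load is at most $\theta$ for large $m$. The constants below do not depend on $m$.

*The queues on each side stay nearly level.* Put $Y=\sum_{ij\in J}(q_i-q_j)^+$. Obtain $\tilde q$ from $q$ by subtracting, on $S$, the mean of $q$ over $S$. This is an orthogonal projection, and every entry satisfies $|\tilde q_i|\le Y$.

An increment $\xi$ of $q$ raises $\|\tilde q\|^2$ by at most $2\tilde q\cdot\xi+\|\xi\|^2$. Conditionally on the past, $\mathbb E\|\xi\|^2\le C(1+\varepsilon m^2)$. Arrivals and transmissions across the cut contribute at most $C\varepsilon mY$ to $\mathbb E[\tilde q\cdot\xi]$.

When $ij\in J$ is available, it sends a packet if $q_i-q_j>\rho_{ij}/2$, and sends none if $q_i\le q_j$. Its contribution to $\tilde q\cdot\xi$ is then at most $C-(q_i-q_j)^+$. For large $m$, the drift of $\|\tilde q\|^2$ is thus at most $C-cY$, which gives

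$$\sum_{n<N}\mathbb E\,Y(n)\le CN.\tag{8}$$

*The fast link adds little.* In the first channel state, the protocol sends either at most $m$ packets over $\ell$, or some number $1\le x\le km$ over $\ell'$. In the latter case $y_{\ell'}>0$. The two differentials differ by at most $Y$, and $\rho_\ell\ge1$, so $y_\ell\ge ky_{\ell'}-Y$. Maximality in (2) gives

$$2kmy_{\ell'}-x^2\ \ge\ 2xy_{\ell'}-x^2\ \ge\ 2my_\ell-m^2\ \ge\ 2kmy_{\ell'}-2mY-m^2 .$$

Hence $x\le m+Y$. The current channel state is independent of $Y$, so (8) implies

$$\mathbb E\sum_{i\in S}q_i(N)\ge\varepsilon N\big(\theta\lfloor km\rfloor-m-C\big).$$

Since $\theta k>1$, the bracket is positive for large $m$. ∎

To finish Th. 1, suppose $\kappa_0>1$, and take a class $d$ and two edges attaining it. Deleting these edges from a common cycle leaves two disjoint paths, possibly single nodes. Extend the paths to a spanning forest of two trees, and let $S$ be the vertex set of the tree not containing $d$. Both edges cross this cut. By reciprocity their outward links conflict, so Lemma 1 applies. ∎

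For Cor. 1(i), there is only one block. Take $\alpha_d=1$ in the first case and $\alpha_d=1/\min_e\rho_e^d$ in the second. In both cases this shows $\kappa=\kappa_0$.

For Cor. 1(ii), constant costs give $\kappa=1$. Suppose instead that class $d$ has unequal costs. The graph without $d$ is connected, so some node $v\ne d$ meets two edges of different cost. The graph without $v$ is also connected, and the links leaving $v$ conflict in every model. Lemma 1 applies with $S=\{v\}$. ∎

For Heat-Diffusion with $\beta=0$, take $v$ adjacent to $d$. This gives $\eta\le1/2$, and $\kappa\le2$ gives equality.

### C. Proofs of Theorems 2 and 3

*Theorem 2.* Suppose $Q\ge0$, and let $v$ be the unit circulation around a cycle. Since $Bv=0$,

$$Q(u+\lambda v)=Q(u)+\lambda\,(Bu)\cdot(B\Sigma v)\qquad(\lambda\in\mathbb R).$$

As $B$ is onto, this forces $B\Sigma v=0$. So consecutive edges of the cycle have equal cost at every node other than $d$. The cost is therefore constant on the cycle, and hence on each block.

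Now let $\sigma$ be any real function on blocks. For $i\ne d$, all simple paths from $i$ to $d$ begin in the same block $b(i)$. They also have the same last node $h(i)$ in that block. Define $p=P(\sigma)q$ by $p_d=0$ and

$$p_i=p_{h(i)}+\sigma_{b(i)}\,(q_i-q_{h(i)}).\tag{9}$$

On each block $b$, the function $p-\sigma_bq$ is constant. Hence $B^\top P=\Sigma B^\top$. The matrix $P$ is unique because $B^\top$ is injective. Transposing gives $B\Sigma=P^\top B$, so $Q(u)=z\cdot Pz$. ∎

*Theorem 3.* The matrix $P(\sigma)$ is linear in $\sigma$, and $P(1)=I$. Up to a positive factor, the conductances of spread at most $k$ are the functions $1+\delta s$, where $\delta=(k-1)/(k+1)$ and $s$ takes values in $[-1,1]$. By convexity and the symmetry $s\mapsto-s$, they are all dissipative exactly when

$$\delta\,\|P(s)+P(s)^\top\|\le2\quad\text{for every }\pm1\text{-valued }s.\tag{10}$$

Fix such an $s$ and write $P=P(s)$. From $B^\top P^2=B^\top$ we get $P^2=I$. Therefore

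$$(P+P^\top)^2=2I+PP^\top+(PP^\top)^{-1}.$$

The singular values of $P=P^{-1}$ lie between $1/\|P\|$ and $\|P\|$. It follows that $\|P+P^\top\|=\|P\|+1/\|P\|$.

The nodes separating $i$ from $d$ are $h(i),h(h(i)),\dots$, up to but excluding $d$. By (9), $P_{ii}=s_{b(i)}$, and the only other entries of row $i$ are at these nodes. Each is a difference of two signs. Hence $|P_{ij}|\le M_{ij}$ and $\|P\|\le t$.

Now let $s_{b(i)}$ be $+1$ or $-1$ according to the parity of the number of these separating nodes. This number depends only on $b(i)$. For this choice $P_{ij}=M_{ij}s_{b(j)}$, so $\|P\|=t$.

Thus (10) is equivalent to $\delta(t+1/t)\le2$, that is, to $k\le k^*$. If the inequality is strict, every $P(1+\delta s)$ has a positive definite symmetric part. ∎

### D. Proof of Theorem 4(i)

Let $P$ be the direct sum over classes of the matrices in Th. 2. Then $y(q)\cdot f=Pq\cdot\operatorname{div}f$. Let the load be $\theta<1$, and define

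$$\Psi(x)=H(Px)-a\cdot Px .$$

By (7), $c|x|\le\Psi(x)\le C|x|$ for $x\ge0$.

*Fluid limits.* Fix a sample path on which the arrival averages and channel frequencies converge to their means. For integers $r\to\infty$, take any runs $q^r$ of the protocol on this input with $|q^r(0)|\le r$. Transmissions are bounded. Hence a subsequence of $q^r(\lfloor rt\rfloor)/r$ converges, uniformly on compact sets, to a Lipschitz path $x(t)\ge0$.

For $s<t$, the average of $\operatorname{div}f(n)$ over $rs\le n<rt$ converges to

$$v=a-\frac{x(t)-x(s)}{t-s}.$$

The convergence of the channel frequencies gives $v\in Z$. Dividing (3) by $r$ and averaging over the same slots gives

$$Px(s)\cdot v\ge H(Px(s))-C(t-s).$$

Let $s>0$ be a time at which both $x$ and $\Psi\circ x$ are differentiable, and put $z=-\dot x(s)$. Letting $t\downarrow s$ gives $a+z\in Z$ and $Px(s)\cdot z=\Psi(x(s))$. The function $t\mapsto\Psi(x(t))-Px(t)\cdot z$ is therefore nonnegative and vanishes at $s$. Its derivative at $s$ must be zero, so almost everywhere

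$$\frac{d}{dt}\Psi(x)=-z\cdot Pz\le0.\tag{11}$$

For a fixed initial state we have $x(0)=0$, so every fluid limit vanishes. This proves rate stability.

*The strict case.* When $x\ne0$, the relation $Px\cdot z=\Psi(x)\ge c|x|$ bounds $\|z\|$ away from zero. By (11), $\Psi$ decreases at a rate bounded away from zero until $x=0$. So there is a deterministic integer $T\ge1$ with $x(T)=0$ whenever $|x(0)|\le1$.

Let $U_r$ be the maximum of $|q(Tr)|$ over all initial states with $|q(0)|\le r$ and all resolutions of ties. The preceding argument shows that $U_r/r\to0$ almost surely. Also, $U_r$ is at most $r$ plus the number of arrivals in $Tr$ slots. By the $L^2$ law of large numbers, the variables $(U_r/r)^2$ are uniformly integrable. Choose an integer $R\ge1$ such that $\mathbb E\,U_r^2\le r^2/2$ for all $r\ge R$.

Define stopping times by $n_0=0$ and $n_{j+1}=n_j+TX_j$, where $X_j=\max\{R,|q(n_j)|\}$. The input is i.i.d., so

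$$\mathbb E X_{j+1}^2\le R^2+\tfrac12\mathbb E X_j^2,\qquad \mathbb E\sum_{n_j\le n<n_{j+1}}|q(n)|\le C\,\mathbb E X_j^2 .$$

Thus $\mathbb E X_j^2$ is bounded. Since $n_N\ge N$, we obtain $\sum_{n<N}\mathbb E|q(n)|=O(N)$. ∎

### E. Proof of Theorem 4(ii)

For a signed array $u$, write $Q(u)=y(\operatorname{div}u)\cdot u$. This is the sum over classes of (5), evaluated at the net edge flows.

**Lemma 2.** *Let $A$ be a set of links, each assigned one class. Let $f^+,f^-,g$ be nonnegative integer arrays that use only these links, in their assigned classes. Let $w$ be a node array. Assume the following.*

1. *The supports of $f^+$ and $f^-$ are disjoint and each is conflict-free. Every link of one conflicts with every link of the other.*
2. *On each link of $A$, the drop of $w$ in the assigned class is positive and exceeds its drop in every other class.*
3. *The difference $u=f^+-f^-$ satisfies $w\cdot\operatorname{div}u=0$ and $Q(u)<0$.*
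4. *$\operatorname{div}\big(g+\frac12(f^++f^-)\big)\ge0$.*

*Then $\eta<1$.*

*Proof.* Define $N$ channel states, one more than the number of links in $A$. In the *contention state*, the capacities are the entries of $f^++f^-$. In the *private state* of $\ell\in A$, link $\ell$ has capacity $g_\ell$ and all other links have capacity zero. Give each of these states probability $(1-\varepsilon)/N$. With the remaining probability $\varepsilon$, all links have capacity 1. Put

$$a^*=\tfrac1N\operatorname{div}\big(g+\tfrac12(f^++f^-)\big),$$

and take bounded arrivals of mean $(1-2\varepsilon)a^*$. Since $(1-\varepsilon)a^*\in\Lambda$, the load is below 1.

Let $X(q)=\frac12\big(D(f^+)-D(f^-)\big)$, which equals $y(q)\cdot u$ plus a constant. We show that

$$\Phi(q)=|X(q)|+K\,w\cdot q$$

has uniformly positive drift when $K$ is large and $\varepsilon$ is small.

Condition on the past and on the tie-breaking coins. This fixes the protocol's choice in each channel state. Let $f^0$ be its choice in the contention state, and let $\bar f$ be the average of its choices over the $N$ states.

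Choose a sign $s$ such that $|X|=sX$ and $f^0\ne f^{-s}$. If $X\ne0$, the sign of $X$ works, because $D(f^{-s})<D(f^s)$. If $X=0$, one of the two signs works, because $f^+\ne f^-$.

The mean increment of $q$ is $v+O(\varepsilon)$, where $v=a^*-\operatorname{div}\bar f$. By convexity of the absolute value, the drift of $\Phi$ is at least

$$s\,y(v)\cdot u+K\,w\cdot v-C(1+K)\varepsilon.\tag{12}$$

By assumptions 1–3, the maximizers of $w\cdot\operatorname{div}f$ in the contention state are exactly $f^+$ and $f^-$. In a private state, the only maximizer sends $g_\ell$ packets of the assigned class. There are two cases.

- All $N$ choices are maximizers. Then $f^0=f^s$ and $v=-s\operatorname{div}u/(2N)$. The first two terms of (12) sum to $-Q(u)/(2N)>0$.
- Some choice is not a maximizer. There are finitely many arrays, so $w\cdot v\ge c$ and the first term of (12) is bounded. For large $K$, the first two terms sum to at least 1.

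Fix such a $K$, and then take $\varepsilon$ small. The drift is at least a positive constant in every state. Since $\Phi(q)\le C(1+|q|)$, the mean backlog grows linearly. ∎

Now suppose class $d$ is not dissipative. If its costs vary within a block, apply Th. 1 to the model in which all links conflict. Otherwise, Th. 2 gives a vector $z$ with $z\cdot Pz<0$.

Choose a spanning tree that contains all edges at $d$, and orient it toward $d$. Let $u$ be the class-$d$ flow on this tree with $Bu=z$, so that $Q(u)<0$. After a small perturbation and a scaling, $u$ is a nonzero integer on every tree link.

Let $A$ consist of the tree links, assigned to class $d$. Let $g$ be a large multiple of the tree flow that carries one packet from every node to $d$. This will ensure assumption 4 in class $d$.

In each case below, two links conflict exactly when they have the same transmitter, or when one is used by $f^+$ and the other by $f^-$. Tree links have distinct transmitters, so assumption 1 will hold. Unspecified entries of $w$ are zero.

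*Case 1: $u$ has both signs.* Let $f^\pm$ be its positive and negative parts. Choose positive numbers $\delta_\ell$ with $\sum_\ell\delta_\ell u_\ell=0$, and let $w^d$ have these drops along the tree. Lemma 2 applies.

*Case 2: $u$ has one sign, and $d$ has at least two neighbors.* The tree has at least two branches at $d$. Node $d$ does not appear in (5), so $Q(u)$ is a sum of separate quadratic forms, one for each branch. Reversing the sign of $u$ on one branch preserves $Q(u)$ and leads to Case 1.

*Case 3: $u$ has one sign, and there is another class $d'$.* We may assume $u>0$. Let $j$ be the parent of $d'$ in the tree. Add the link $\ell'$ from $j$ to $d'$ to the set $A$, and assign it to class $d'$. Take $f^+=u$, and let $f^-$ send one packet of class $d'$ over $\ell'$. Then

$$Q(f^+-f^-)=Q(u)+1/\rho_{\ell'}^{d'},$$

which is negative once $u$ is multiplied by a large integer.

Let $w^d$ be the depth in the tree. Let $w^{d'}$ be zero on the subtree rooted at $d'$, and equal to $W=\sum_\ell u_\ell$ elsewhere. On a tree link, the drop is 1 in class $d$ and at most 0 in the other classes. On $\ell'$, it is $W$ in class $d'$ and at most 0 in the others. This gives assumption 2.

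Both $w\cdot\operatorname{div}f^+$ and $w\cdot\operatorname{div}f^-$ equal $W$, which completes assumption 3. Finally $\operatorname{div}f^-\ge0$, so assumption 4 also holds in class $d'$. Lemma 2 applies. ∎
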